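# Optimal-Kernel Time-Frequency Analysis: A Plateau Criterion for Cross-Component Removal and a Fast Sampling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal-kernel distribution of Baraniuk and Jones weights the ambiguity function of a signal by the radially nonincreasing kernel of volume $\alpha$ that passes the most energy. Its purpose is to keep the Wigner distribution of each signal component and discard the interference between components. We give a criterion for success, for the continuous-time program, unit-energy signals, and error measured in $L^2$. Suppose the energy passed grows by at most $c\eta^{12}$ as the volume rises from $\alpha$ to a fixed power of $2\alpha/\eta$. Then the signal splits into a diffuse remainder and $O(\eta^{-4})$ separated components, each localized in a time-frequency ellipse, and the distribution is within squared error $\eta$ of the sum of their Wigner distributions. No signal model is assumed, and every signal has such plateaus. Conversely, sufficiently separated components produce a plateau. We also give a randomized algorithm that finds a kernel within an additive $\varepsilon$ of optimal, and its distribution to within $\varepsilon$. For a piecewise-constant signal with $L$ samples, it takes $((\alpha/\varepsilon)\log L)^{O(1)}$ operations after one $O(L)$ pass. The exponents are large and have not been optimized.

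## I. INTRODUCTION

The Wigner distribution $Wf$ of a signal $f=f_1+\dots+f_k$ contains the terms $Wf_j$ together with an oscillating cross-component for every pair. What one would like to compute is the *ideal distribution* $\sum_j Wf_j$, without being told the decomposition. The time-frequency distributions (TFD's) of Cohen's class [3] attempt this by multiplying the ambiguity function (AF) $Af$ by a kernel $\Phi$ and taking a Fourier transform. The rationale is that auto-components pass through the origin of the ambiguity plane, whereas cross-components tend to lie away from it [4].

Baraniuk and Jones [1] let the signal choose its own kernel through the following problem, which is linear in $\Phi^2$.

**Linear Program 1 (LP1)**

$$J_\alpha(f)=\max_\Phi\int_{\mathbb R^2}|Af(z)|^2\,\Phi(z)^2\,dz$$

subject to

$$\Phi(0)=1,\qquad \Phi\ge0\text{ is nonincreasing along every ray},\qquad \int\Phi^2\le\alpha .$$

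In [2] they replaced the rays by the branches of a tree on an $L\times L$ grid. Their condensing sort and select algorithm (CSSA) solves the resulting program in $O(L^2\log L)$ operations.

The objective in LP1 does not distinguish auto-components from cross-components. The evidence that its solution approximates the ideal distribution has come from geometric reasoning and examples, and we know of no general theorem to this effect.

Our main result supplies one. There are absolute constants $c$ and $p$ such that, if $\|f\|=1$, $\alpha\ge1$, $0<\eta\le1$, and

$$J_\beta(f)-J_\alpha(f)\le c\,\eta^{12},\qquad \beta=(2\alpha/\eta)^p, \tag{1}$$

then $f$ consists of $O(\eta^{-4})$ separated components and a diffuse remainder. Moreover, the optimal-kernel (OK) TFD is within squared $L^2$ error $\eta$ of their ideal distribution. Thus the existence of components follows from a *plateau* in the curve $\alpha\mapsto J_\alpha(f)$. We prove a converse as well. We then show that, given sampling access to $f$, the kernel, its TFD, and both sides of (1) can be approximated to any fixed additive accuracy in time polylogarithmic in $L$, for fixed $\alpha$ and $\eta$.

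Several earlier methods have the same target. The S-method [5] produces a sum of Wigner-type terms when the components occupy disjoint regions of one short-time Fourier transform. Here each component has its own chirp rate and scale, and components may cross. Matching pursuit [6] sums the Wigner distributions of the dictionary atoms it selects. Interference reduction has been analyzed rigorously for fixed kernels [7]. Concentration of the AF on a prescribed set is studied in [8] and [9], and the extraction of localized pieces in our proof is a quantitative relative of the concentration-compactness method used in [8].

The closest structural result that we know is due to Candela, González-Sánchez, and Szegedy [10]. For a bounded function on a finite abelian group, they show that a suitable soft thresholding of the AF gives approximately a sum of rank-one terms formed from quadratic characters. They impose no radial constraint, and their terms need not be localized. The radial constraint is what gives us ellipses and the polynomial width in (1). On the computational side, [11] avoids the full AF for specially designed waveforms, and [12] finds quadratic structure by sampling over $\mathbb F_2^n$.

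Section II defines components. Section III bounds the energy that a feasible kernel can pass. Section IV treats signals known to have separated components, and Section V treats arbitrary signals. Section VI presents the algorithm, and Section VII discusses the scope of the results. The longer proofs are in two appendices.

## II. PROBLEM FORMULATION

### A. Preliminaries

Signals belong to $L^2(\mathbb R)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm, and $C$ denotes an absolute constant that may change from line to line. Write $e_\theta=(\cos\theta,\sin\theta)$. For $z=(\tau,\nu)$ and $w=(\tau',\nu')$, put $z\wedge w=\tau\nu'-\nu\tau'$ and

$$D_zg(t)=e^{2\pi i\nu(t-\tau/2)}g(t-\tau),\qquad A(f,g)(z)=\langle f,D_zg\rangle,\qquad Af=A(f,f).$$

The transform $\mathcal Fa(w)=\int a(z)e^{2\pi i\,w\wedge z}dz$ is unitary, and $Wf=\mathcal F(Af)$. We use four standard facts [13], [14].

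1) Moyal's identity states that
$$\langle A(f,g),A(u,v)\rangle=\langle f,u\rangle\overline{\langle g,v\rangle}. \tag{2}$$
For unit $f$ and $g$, the function $|A(f,g)|^2$ is therefore a probability density, bounded by 1. Taking $u=D_zf$ and $v=D_zg$ gives
$$\int|A(f,g)(w)|^2e^{2\pi i\,z\wedge w}\,dw=Af(z)\overline{Ag(z)}. \tag{3}$$

2) The map $a\mapsto T_a=\int a(z)D_z\,dz$ is unitary from $L^2(\mathbb R^2)$ onto the Hilbert–Schmidt (HS) operators. We have $\langle T_ag,f\rangle=\langle a,A(f,g)\rangle$ and $T_{Au}=\langle\cdot,u\rangle u$. Also, $D_z^*=D_{-z}$, and $D_zD_w$ is a unimodular multiple of $D_{z+w}$.

3) For each real $2\times2$ matrix $S$ of determinant one, there is a unitary $U_S$ with $A(U_Sf,U_Sg)(z)=A(f,g)(S^{-1}z)$. Let $\mathcal G$ be the group generated by all $U_S$ and $D_z$.

4) The orthonormal Hermite functions $h_n$, with $h_0(t)=2^{1/4}e^{-\pi t^2}$, satisfy
$$A(h_n,h_0)(re_\theta)=(n!)^{-1/2}(\pi r^2)^{n/2}e^{-\pi r^2/2}e^{-in\theta}. \tag{4}$$

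### B. Star-Shaped Kernels

*Definition 1:* A *star* is a measurable set $\Omega\subset\mathbb R^2$ with $s\Omega\subset\Omega$ for $0\le s\le1$. Its radial function $R(\theta)$ satisfies $|\Omega|=\frac12\int R^2d\theta$. Put

$$P_\Omega f=\mathcal F(1_\Omega Af),\qquad \|a\|_{(\alpha)}=\sup\{\|1_\Omega a\|:\Omega\text{ a star},\ |\Omega|\le\alpha\}.$$

Unions of stars are stars. By fact 3, $\|A(Uf,Ug)\|_{(\alpha)}=\|A(f,g)\|_{(\alpha)}$ for $U\in\mathcal G$. The next statement is the continuous form of the 1/0 property in [2].

*Proposition 1:* LP1 has a solution $\Phi=1_\Omega$ with $\Omega$ a star. In particular, $J_\alpha(f)=\|Af\|_{(\alpha)}^2$.

*Proof:* Let $B=|Af|^2$ and $\lambda>0$. For almost every $\theta$, the function $R\mapsto\int_0^R(B(re_\theta)-\lambda)r\,dr$ has a least maximizer $R^-_\lambda(\theta)$ and a greatest maximizer $R^+_\lambda(\theta)$. These define stars of area at most $\lambda^{-1}\int B$. The maximizers decrease with $\lambda$ and vanish for large $\lambda$. Their limits at $\lambda$ are $R^-_\lambda$ from the right and $R^+_\lambda$ from the left.

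If all these stars have area below $\alpha$, their union is feasible and carries all of $B$. Otherwise, for some $\lambda$ the two areas bracket $\alpha$. Using $R^+_\lambda$ on a suitable arc and $R^-_\lambda$ elsewhere gives a star $\Omega$ of area exactly $\alpha$. On each ray, a feasible $\Phi^2$ is an average of indicators of initial segments. Hence $\int(B-\lambda)\Phi^2\le\int_\Omega(B-\lambda)$, and so $\int B\Phi^2\le\int_\Omega B$. $\square$

By the OK TFD we mean $P_\Omega f$ for any such optimal star.

### C. Components

For $U\in\mathcal G$ and an integer $N\ge1$, let $\Pi_{U,N}$ be the orthogonal projection onto the span of $Uh_0,\dots,Uh_{N-1}$. This span is the usual model of the signals occupying a time-frequency ellipse of area $N$. The operator $U$ sets the center, orientation, and eccentricity of the ellipse. The largest energy that $g$ places in such an ellipse is

$$E_N(g)=\sup_{U\in\mathcal G}\|\Pi_{U,N}\,g\|^2 .$$

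*Definition 2:* Let $\|f\|=1$ and $N\le M$. An *$(N,M,\eta)$-separation* of $f$ is a decomposition $f=f_1+\dots+f_k+r$, with $k\ge0$, for which there are $U_1,\dots,U_k\in\mathcal G$ such that:

1) $f_j\in\operatorname{ran}\Pi_{U_j,N}$ for each $j$, $\ \sum_j\|f_j\|^2\le2$, and $\|r\|\le3$;

2) $\sum_j\|\Pi_{U_j,M}(f-f_j)\|^2\le\eta$;

3) $E_M(r)\le\eta$.

Each component thus occupies an ellipse of area $N$, and the rest of the signal nearly avoids the concentric ellipse of area $M$. The remainder may have large energy, but it is diffuse.

The ellipses are allowed to cross. For example, take two linear chirps of different rates with a common Gaussian envelope. The corresponding operator $U_1^{-1}U_2$ is multiplication by a chirp, and it tends weakly to zero as the envelope lengthens. The two chirps are therefore separated once they are long enough.

## III. THE ENERGY PASSED BY A STAR

A star may have arbitrarily many spikes of unrelated lengths. Nevertheless, it passes little energy unless the signal concentrates in a single ellipse.

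*Theorem 1:* For all signals $f,g$, all $\alpha\ge1$, and all $N\ge1$,

$$\|A(f,g)\|_{(\alpha)}^2\le\Big(18\,E_N(g)+C\alpha N^{-1/13}\|g\|^2\Big)\|f\|^2 .$$

The coefficient of $E_N(g)$ does not depend on $\alpha$. This will make the number of components independent of the kernel volume.

We also need three lemmas. They say that a localized signal has a localized AF, that a star cannot reach a distant cross-component, and that two ellipses are either nearly orthogonal or nested after enlargement.

*Lemma 1:* Let $u,v\in\operatorname{ran}\Pi_{U,N}$ and $\beta>0$. There is a centered ellipse of area $\beta$, which is a disc if $U=I$, outside which $|A(v,u)|^2$ has integral at most $(4N/\beta)\|u\|^2\|v\|^2$.

*Lemma 2:* Let $u\in\operatorname{ran}\Pi_{U,N}$. For every signal $v$ and all $\alpha,M\ge1$,

$$\|A(v,u)\|_{(\alpha)}\le\Big(\|\Pi_{U,M}v\|+C(\alpha+N)^{1/2}M^{-1/8}\|v\|\Big)\|u\| .$$

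*Lemma 3:* For all $U,V\in\mathcal G$ and $N,M\ge1$,

$$\|\Pi_{U,N}\Pi_{V,N}\|\;\|(I-\Pi_{U,M})\Pi_{V,N}\|\le CN^{1/2}M^{-1/16}.$$

Appendix I proves Theorem 1 and these lemmas.

*Corollary 1:* If $\|f\|=1$ and $\alpha,N\ge1$, then

$$\Big(E_N(f)-2\sqrt{N/\alpha}\Big)_+^2\le J_\alpha(f)\le18E_N(f)+C\alpha N^{-1/13}.$$

*Proof:* The upper bound is Theorem 1. For a unit $u\in\operatorname{ran}\Pi_{U,N}$, identity (2) and Lemma 1 give $|\langle f,u\rangle|^2=\langle Af,Au\rangle\le\sqrt{J_\alpha(f)}+2\sqrt{N/\alpha}$. $\square$

Consequently, kernels of bounded volume capture a fixed fraction of the AF energy of a family of signals if and only if ellipses of bounded area capture a fixed fraction of the signal energy.

## IV. PERFORMANCE WITH SEPARATED COMPONENTS

We first suppose that a separation exists. LP1 is not told what it is.

*Theorem 2:* Let a unit-energy signal $f$ have an $(N,M,\eta)$-separation with $k$ components. Let $\alpha\ge1$, and let $\Omega$ be a star of area at most $\alpha$ with $\int_\Omega|Af|^2\ge J_\alpha(f)-\eta$. Then

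$$\Big\|P_\Omega f-\sum_jWf_j\Big\|^2\le C\Big(\eta+\frac{kN}{\alpha}+\frac{\alpha}{M^{1/13}}\Big).$$

*Proof:* The left side is at most 9, so we may assume $kN\le\alpha\le M^{1/13}$. Put $A_0=\sum_jAf_j$. Then

$$Af-A_0=\sum_jA(f-f_j,f_j)+A(f,r). \tag{5}$$

Let $d=\|Af-A_0\|_{(\alpha)}$. Applying Lemma 2 and Cauchy–Schwarz to the sum, and Theorem 1 to the last term, gives

$$d^2\le C\big(\eta+k(\alpha+N)M^{-1/4}+\alpha M^{-1/13}\big)\le C\big(\eta+\alpha M^{-1/13}\big).$$

Let $\Omega'$ be the union of the $k$ ellipses of area $\alpha/k$ that Lemma 1 assigns to the $Af_j$. Outside $\Omega'$, the norm of $A_0$ is at most $t=4\sqrt{kN/\alpha}$. Since $\Omega'$ is feasible,

$$\|1_{\Omega'\setminus\Omega}Af\|\le\|1_{\Omega\setminus\Omega'}Af\|+\sqrt\eta\le t+d+\sqrt\eta .$$

It follows that $\|1_{\Omega^c}A_0\|\le2t+2d+\sqrt\eta$, and hence $\|1_\Omega Af-A_0\|\le2t+3d+\sqrt\eta$. The result follows because $\mathcal F$ is unitary. $\square$

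For an optimal star, $J_\alpha(f)=\|P_\Omega f\|^2$. When $\eta$ is small, $J_\alpha(f)$ therefore stays close to the constant $\|A_0\|^2$ throughout the range $kN\ll\alpha\ll M^{1/13}$. Separation produces a plateau.

## V. PERFORMANCE WITH ARBITRARY SIGNALS

The main theorem reverses this implication.

*Theorem 3:* There are absolute constants $c>0$ and $p<\infty$ with the following property. Let $\|f\|=1$, $\alpha\ge1$, $0<\eta\le1$, and $\beta=(2\alpha/\eta)^p$. Suppose that a star $\Omega$ of area at most $\alpha$ satisfies

$$\int_\Omega|Af|^2\ge J_\beta(f)-c\,\eta^{12}. \tag{6}$$

Then $f$ has an $(N,N^{26},\eta)$-separation with $k\le C\eta^{-4}$ components, where $N\ge(k+\alpha)/\eta^2$ and $N^{26}\le\beta$, and

$$\Big\|P_\Omega f-\sum_{j=1}^kWf_j\Big\|^2\le\eta .$$

For an optimal star, (6) is the plateau condition (1). No constant depends on the duration, bandwidth, or smoothness of $f$. The lower bound on $N$ ensures that Theorem 2 applies to the resulting separation, with error $O(\eta)$, at all volumes between $kN/\eta$ and $\eta N^2$.

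The proof is in Appendix II. Its idea is that energy in a shell around a component would create a cross-component that a kernel of volume $\beta$ can capture and a kernel of volume $\alpha$ cannot. A plateau therefore forces the shell to be nearly empty.

*Corollary 2:* Fix $0<\eta\le1$ and $\alpha_0\ge1$, and put $\alpha_{m+1}=(2\alpha_m/\eta)^p$. For every unit-energy signal, the conclusion of Theorem 3 holds for the OK TFD of volume $\alpha_m$, for all but at most $1/(c\eta^{12})$ indices $m$.

*Proof:* The numbers $J_{\alpha_m}(f)$ are nondecreasing and lie in $[0,1]$. $\square$

The radial constraint is essential. For two distant Gaussian pulses, three discs of bounded area capture nearly all of $Af$. An unconstrained choice of kernel support would reach a plateau while retaining the cross-components.

## VI. FAST ALGORITHM IMPLEMENTATION

### A. Computational Model

We count arithmetic operations, elementary functions, and uniform random numbers at unit cost. *Sampling access* to a unit-energy signal $f$ means that we can evaluate $f(t)$ and draw $t$ from the density $|f|^2$. A signal has *extent* $L\ge3$ if, for every $Y>0$, each of $|f|^2$ and $|\hat f|^2$ has mass at most $L/Y$ outside $[-Y,Y]$.

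For normalized samples $x_0,\dots,x_{L-1}$, take $f(t)=x_{\lfloor t\rfloor}$ on $[0,L)$. Then $|\hat f(\xi)|^2$ is at most $(\pi\xi)^{-2}$ times a 1-periodic function of mean one, so $f$ has extent $L$. One $O(L)$ pass computes the partial sums of $|x_n|^2$. After that, each draw costs $O(\log L)$.

*Theorem 4:* Let $f$ have unit energy and extent $L$, and assume sampling access. Let $\alpha\ge1$ and $0<\varepsilon,\zeta\le1/2$. There is an algorithm using $((\alpha/\varepsilon)\log L)^{O(1)}\log(1/\zeta)$ operations and accesses that returns a star $\Omega$ of area at most $\alpha$, a number $\tilde J$, and a function $\tilde a$. With probability at least $1-\zeta$,

$$\int_\Omega|Af|^2\ge J_\alpha(f)-\varepsilon,\qquad|\tilde J-J_\alpha(f)|\le\varepsilon,\qquad\|\mathcal F\tilde a-P_\Omega f\|\le\varepsilon .$$

The star is given as a list of circular sectors. On each sector, $\tilde a$ is the exponential of a quadratic form times an explicit finite sum of complex exponentials.

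### B. Reduction to Sectors

Let $B=|Af|^2$ and fix $\delta>0$. For each radius $\rho$, take the coarsest dyadic partition of the circle whose arcs $I$ satisfy $\rho^2|I|\le\delta$. Let $v(\rho,\theta)$ be the average of $B$ over the sector of radius $\rho$ whose arc contains $\theta$. The next lemma shows that finer angular detail is of little use, whatever the signal.

*Lemma 4:* For every star $\Omega$ of area at most $\alpha$, with radial function $R$,

$$\Big|\int_\Omega B-\frac12\int v(R(\theta),\theta)R(\theta)^2d\theta\Big|\le C(\alpha^2\delta)^{1/3}.$$

*Proof:* Put $F(z)=2\int_0^1B(sz)s\,ds$. Then $\int_\Omega B=\frac12\int F(R(\theta)e_\theta)R(\theta)^2d\theta$, and $v(\rho,\theta)$ is the average of $F(\rho e_{\theta'})$ over the arc $I$ containing $\theta$. By (3),

$$F(z)=\int B(w)\chi(z\wedge w)\,dw,\qquad\chi(x)=2\int_0^1s\cos(2\pi sx)\,ds,$$

where $|\chi(x)|\le\min(1,1/|x|)$ and $|\chi'|\le5$.

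Fix $w$ and $K>0$. With $\rho=R(\theta)$, let $\Delta(\theta)$ be the difference between $\chi(\rho e_\theta\wedge w)$ and the average of $\chi(\rho e_{\theta'}\wedge w)$ over $I$. If $|w|\le K\rho$, then $|\Delta|\le5K\delta$. If $|w|>K\rho$, then $\rho|\Delta|\le\varphi+\varphi^*$, where

$$\varphi(\theta)=\min\big(|w|/K,\ 1/|e_\theta\wedge w|\big)$$

and $\varphi^*$ is its dyadic maximal function. Direct integration gives $\|\varphi\|^2\le4\pi/K$, and Doob's inequality gives $\|\varphi^*\|\le2\|\varphi\|$. By Cauchy–Schwarz,

$$\frac12\int|\Delta|R^2d\theta\le5K\delta\alpha+C\sqrt{\alpha/K}.$$

Choose $K=(\alpha\delta^2)^{-1/3}$ and integrate against the probability density $B(w)$. $\square$

### C. Estimating Ambiguity Energy

Let $f$ and $g$ be unit signals with sampling access. Call $\int_\Gamma|A(f,g)|^2$ the *mass* of $\Gamma$. By Plancherel's theorem, the $\tau$-marginal of this mass is the law of $t-t'$, with $t$ and $t'$ drawn independently from $|f|^2$ and $|g|^2$. The $\nu$-marginal has the same form in frequency. If both signals have extent $L$, the mass outside $[-Y,Y]^2$ is therefore at most $8L/Y$.

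The following estimator uses sampling by squared magnitude, as in the inner-product estimator of [15].

*Lemma 5:* Let $Y\ge2$ and $0<\mu\le1$, and let $\Gamma\subset[-Y,Y]^2$ be a convex sector or a parallelogram. Its mass can be estimated to within $\mu$, with failure probability $\zeta$, in $O(\mu^{-2}\log^2(Y/\mu)\log(1/\zeta))$ steps.

*Proof:* Let $\psi$ be $1_\Gamma$ averaged in $\nu$ over a centered window of width $b=\mu/(2Y)$. Then $\|\psi-1_\Gamma\|_1\le\mu/2$, so it suffices to estimate $\int\psi|A(f,g)|^2$ to within $\mu/2$. The Fourier transform of $\psi$ in $\nu$ is explicit and satisfies

$$|\hat\psi(\tau,s)|\le q(s):=\min\big(2Y,\ |s|^{-1},\ b^{-1}s^{-2}\big),\qquad\|q\|_1=O(\log(Y/\mu)).$$

Draw $t,t',s$ independently from $|f|^2$, $|g|^2$, and $q/\|q\|_1$, and form

$$\|q\|_1\,\frac{\hat\psi(t-t',s)}{q(s)}\;\frac{f(t+s)\overline{g(t'+s)}}{f(t)\overline{g(t')}}.$$

For fixed $\tau$, $|A(f,g)|^2$ is the Fourier transform of the autocorrelation of $f(t)\overline{g(t-\tau)}$. The displayed variable therefore has mean $\int\psi|A(f,g)|^2$. Its second moment is at most $\|q\|_1^2$. A median of means of its real part gives the result. $\square$

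We locate the regions of large mass by the bisection method of Goldreich and Levin [16].

*Lemma 6:* Consider a binary hierarchy of depth $d$ of such sets, each partitioned by its children. From $O(d/\mu)$ estimates of accuracy $\mu/4$, we obtain approximations $\tilde m$ to all leaf masses $m$. At most $2/\mu$ of them are nonzero, $|\tilde m-m|\le\mu$, and $\sum(\tilde m-m)^2\le2\mu$.

*Proof:* Descend from the root, discarding any node whose estimate is below $3\mu/4$ and assigning zero to its leaves. Retained nodes have mass at least $\mu/2$, so each level has at most $2/\mu$ of them. Discarded leaves have mass below $\mu$ and contribute at most $\mu$ to the sum of squares. Retained leaves contribute at most $\mu/8$. $\square$

### D. The Algorithm and Its Complexity

**Sampled Optimal-Kernel Algorithm**

*Input:* sampling access to $f$, and the parameters $L,\alpha,\varepsilon,\zeta$.

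1) *Initialize.* Put $\delta=\varepsilon^3/\alpha^2$. Take the radii $\rho_i=\sqrt\delta\,(1+\varepsilon/\alpha)^i$, $i\ge0$, up to the first that exceeds $12L/\varepsilon$.

2) *Search.* For each $\rho_i$, apply Lemma 6 with $g=f$ and $\mu=\varepsilon\delta/\alpha$ to the dyadic sectors of Section VI-B. Divide by the sector area to obtain $\tilde v(\rho_i,\theta)$.

3) *Select.* Among stars of area at most $\alpha$ with radii in $\{0,\rho_0,\rho_1,\dots\}$, maximize $\tilde J=\frac12\int\tilde v(R(\theta),\theta)R(\theta)^2d\theta$.

4) *Synthesize.* Approximate $Af$ on each selected sector, as described below.

*Proof of Theorem 4:* It suffices to obtain errors $C\varepsilon$ and then rescale $\varepsilon$. Assume for now that all estimates succeed.

The leaf sectors have area greater than $\delta/4$, so $|\tilde v-v|\le4\varepsilon/\alpha$. By Lemma 4, $\tilde J$ is within $C\varepsilon$ of the true mass of every star considered in Step 3. Rounding the radii of an optimal star down to the allowed values loses mass at most $\varepsilon$ outside the largest disc. Inside that disc it loses area at most $2\varepsilon+\pi\delta$, and $B\le1$. This proves the first two error bounds.

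To carry out Step 3, cut the circle at the endpoints of all arcs with a nonzero estimate. On each resulting arc, form the least concave majorant of the origin and the points $(\rho_i^2/2,\tilde v\rho_i^2/2)$. Sort all edges of positive slope in decreasing order of slope. Accept them until the area is exhausted, applying the last edge to only part of its arc if necessary. Concavity shows that this maximizes $\tilde J$. The procedure is the CSSA of [2] on a tree with one weighted branch per arc.

Suppose the result has $n$ sectors. Each has some radius $\rho$ and opening at most $\delta/\rho^2$. For one such sector, let $S$ scale its axis by $1/(2\rho)$ and the perpendicular direction by $2\rho$. Then $|Sz|\le1$ on the sector. The explicit Gaussian chirp $g=U_{S^{-1}}h_0$ has $Ag(z)=e^{-\pi|Sz|^2/2}$, so (3) gives

$$Af(z)=e^{\pi|Sz|^2/2}\int|A(f,g)(w)|^2e^{2\pi i\,z\wedge w}dw. \tag{7}$$

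Put $\ell=\varepsilon/n$, and tile the plane with the preimages under $S$ of a square grid of side $\ell$. Both $\|S\|$ and the extent of $g$ are polynomial in $L\alpha/\varepsilon$. A block of $(Ln\alpha/\varepsilon)^{O(1)}$ tiles therefore carries all but $\ell$ of the mass. Apply Lemma 6 to this block with $\mu=\ell^4$. Define $\tilde a$ on the sector by replacing the integral in (7) with $\sum_y\tilde m_ye^{2\pi i\,z\wedge y}$, where $y$ runs over the tile centers.

Since $z\wedge w=Sz\wedge Sw$, dropping the exterior of the block and moving mass to the centers changes the integral by at most $C\ell$ on the sector. The exponentials are orthogonal, each of norm $1/\ell$, when $Sz$ ranges over the centered square of side $1/\ell$. Replacing the true masses by $\tilde m_y$ thus costs at most $\sqrt{2\mu}/\ell=\sqrt2\,\ell$ in $L^2$. The prefactor in (7) is at most $e^{\pi/2}$. Summing over sectors gives $\|\tilde a-1_\Omega Af\|\le C\varepsilon$.

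There are $O((\alpha/\varepsilon)\log(L\alpha/\varepsilon))$ radii, and every hierarchy has depth $O(\log(L\alpha/\varepsilon))$. Hence $n$, the number of estimates, and the cost of each are all $((\alpha/\varepsilon)\log L)^{O(1)}$. Dividing $\zeta$ among the estimates completes the proof. $\square$

The plateau can be tested in the same way. Run the algorithm at volumes $\alpha$ and $\beta$ with $\varepsilon=c\eta^{12}/8$, and accept if the two values of $\tilde J$ differ by at most $c\eta^{12}/2$. Unless the sampling fails, acceptance implies (6) for the computed star, and acceptance occurs whenever $J_\beta-J_\alpha\le c\eta^{12}/4$. For fixed $\eta$, trying the volumes of Corollary 2 in turn therefore approximates an ideal distribution in $(\log L)^{O(1)}$ operations. The implied constant is doubly exponential in a power of $1/\eta$.

## VII. CONCLUSION

A plateau in the optimal value of LP1 forces the signal to split into separated components, and the OK TFD then approximates the sum of their Wigner distributions. Sufficiently separated components, in turn, produce a plateau. With sampling access, the plateau test and the distribution can be approximated without forming the AF.

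The results have three limits. First, errors are measured against the total signal energy. If $J_\alpha(f)$ is itself small, as it is for a diffuse signal, then the TFD is small and the theorems say little about its shape. Interference within a single component also remains in $Wf_j$. Second, the algorithm approximates the continuous program, whereas [2] solves a discretized program exactly. Third, the exponents, especially $p$, are far too large to guide a numerical choice of $\alpha$. Their best values remain open.

## APPENDIX I
## PROOFS OF THEOREM 1 AND LEMMAS 1–3

We begin with two geometric estimates. Deducing near-orthogonality from the overlap of thin regions is in the spirit of Córdoba's argument [17].

*Lemma 7:* (a) If $\Omega$ is a star of area at most $\alpha$, then $\Omega\cap\{|z|\ge R_0\}$ meets any disc of radius $\rho$ in area at most $4\alpha\rho/R_0$.

(b) If $a$ and $b$ vanish outside sets $\Gamma$ and $\Gamma'$ of finite area, then

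$$\|T_a^*T_b\|_{\rm HS}\le\sup_z|\Gamma\cap(\Gamma'-z)|^{1/2}\,\|a\|\,\|b\|.$$

*Proof:* (a) Each ray meets the disc in length at most $2\rho$. The area is therefore at most $\int_{R\ge R_0}2\rho R\,d\theta\le(2\rho/R_0)\int R^2d\theta$.

(b) We have $T_a^*T_b=T_d$ with $|d(z)|\le\int|a(w)||b(w+z)|\,dw$. Apply Cauchy–Schwarz on $\Gamma\cap(\Gamma'-z)$ and integrate in $z$. $\square$

Next, let $f$ and $g$ be unit signals. Let $Z,X,Y,G$ be independent random points with densities $|A(f,g)|^2$, $|A(f,h_0)|^2$, $|A(g,h_0)|^2$, and $e^{-\pi|z|^2}$, respectively. By (3), $Z+G$ and $X-Y$ have the same characteristic function. Therefore, for $R_0\ge1$,

$$\mathbb E|Z|^2\le\mathbb E|X-Y|^2,\qquad\Pr(|Z|\le R_0)\le2\Pr(|X-Y|\le2R_0). \tag{8}$$

By (4), $\pi|Y|^2$ is a mixture of gamma variables of shape $n+1$ with weights $|\langle g,h_n\rangle|^2$. Such a variable has mean $n+1$, and for $n\ge1$ its reciprocal has mean $1/n$. Hence

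$$\mathbb E\,\pi|Y|^2\le N\quad\text{if }g\in\operatorname{ran}\Pi_{I,N}, \tag{9}$$

and, by Markov's inequality, for every unit $g$,

$$\Pr(|Y|\le\rho)\le\|\Pi_{I,N}g\|^2+\pi\rho^2/N. \tag{10}$$

The same statements hold for $X$ and $f$.

*Proof of Lemma 1:* By covariance and homogeneity, assume $U=I$ and $\|u\|=\|v\|=1$. Equations (8) and (9) give $\mathbb E\,\pi|Z|^2\le4N$. Apply Markov's inequality. $\square$

*Proof of Theorem 1:* Assume $\|f\|=\|g\|=1$. Translating $g$ in (10) shows that $Y$ lies in any given disc of radius $\rho$ with probability at most $E_N(g)+\pi\rho^2/N$. Condition on $X$ in (8) and use covariance. For every centered ellipse $\mathcal E$ of area $\pi R_0^2$ with $R_0\ge1$, we obtain

$$\int_{\mathcal E}|A(f,g)|^2\le2E_N(g)+8\pi R_0^2/N. \tag{11}$$

Let $K=\lceil4N^{2/13}\rceil$, and partition the plane into cells as follows. One cell is the disc $|z|<K^2$. For $m\ge2$, cut each of the upper and lower halves of the ring $K^m\le|z|<K^{m+1}$ into $n_m=2K^{2m-3}$ equal angular cells, numbered consecutively. Color these cells by their half-plane, the parity of $m$, and the parity of their number. Give the central disc a ninth color.

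A cell in ring $m$ lies in a centered rectangle with half-sides $K^{m+1}$ and $\pi K^{m+1}/(2n_m)$. Every cell therefore lies in a centered ellipse of area $\pi K^6$. By (11) and duality, if $a$ is supported in one cell, then

$$\|T_ag\|^2\le\gamma\|a\|^2,\qquad\gamma=2E_N(g)+8\pi K^6/N. \tag{12}$$

Fix a star $\Omega$ of area at most $\alpha$ and one of the eight ring colors. Let $a$ be supported in the part of $\Omega$ having this color. Write $a_m$ for its restriction to ring $m$, and $a_{m,i}$ for its restriction to cell $i$ of that ring. We bound the off-diagonal terms in the expansion of $\|T_ag\|^2$.

*Cells in the same ring.* Let $\Gamma_i$ be the intersection of $\Omega$ with cell $i$, and let $\Theta_i$ be its set of directions. Put $\alpha_i=K^{2m}|\Theta_i|/2$. Because $\Omega$ is a star, $\sum_i\alpha_i\le\alpha$.

For distinct cells of one color, any $\theta\in\Theta_i$ and $\theta'\in\Theta_j$ satisfy $|\sin(\theta-\theta')|\ge2/n_m$. On $\Gamma_i\cap(\Gamma_j-z)$, consider the map $w\mapsto(\arg w,\arg(w+z))$. It is injective, since two nonparallel lines meet only once. Its Jacobian has modulus

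$$\frac{|\sin(\theta-\theta')|}{|w|\,|w+z|}\ge\frac{2}{n_mK^{2m+2}}=K^{1-4m}.$$

Thus $|\Gamma_i\cap(\Gamma_j-z)|\le K^{4m-1}|\Theta_i||\Theta_j|=4\alpha_i\alpha_j/K$. Lemma 7(b) and Cauchy–Schwarz give

$$\sum_{i\ne j}|\langle T_{a_{m,i}}g,T_{a_{m,j}}g\rangle|\le2\alpha K^{-1/2}\|a_m\|^2.$$

*Different rings.* For $m'\ge m+2$, Lemma 7(a) bounds the overlap of any translates of the two supports by $4\alpha K^{m+1-m'}$. Since $K\ge4$,

$$\sum_{m\ne m'}|\langle T_{a_m}g,T_{a_{m'}}g\rangle|\le4\sqrt\alpha\sum_{s\ge2}K^{(1-s)/2}\|a\|^2\le8\sqrt\alpha\,K^{-1/2}\|a\|^2.$$

With (12), these bounds give $\|T_ag\|^2\le(\gamma+10\alpha K^{-1/2})\|a\|^2$. The same inequality holds for the ninth color by (12) alone.

Now take $a$ to be $A(f,g)$ restricted to the part of $\Omega$ having one color. Then $\|a\|^2=\langle T_ag,f\rangle\le\|T_ag\|$, so $\|a\|^2\le\gamma+10\alpha K^{-1/2}$. Sum over the nine colors. Both $K^6/N$ and $K^{-1/2}$ are $O(N^{-1/13})$, which proves the theorem. $\square$

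*Proof of Lemma 2:* The part $\Pi_{U,M}v$ contributes at most $\|\Pi_{U,M}v\|\|u\|$. We may therefore assume $U=I$, $\Pi_{I,M}v=0$, and $\|u\|=\|v\|=1$. Put $R_0=M^{3/8}$ and $\rho=M^{1/8}$. Applying (8)–(10) with $(f,g)=(v,u)$ gives

$$\int_{|z|\le R_0}|A(v,u)|^2\le2\Pr(|X|\le3R_0)+2\Pr(|Y|>R_0)\le\frac{18\pi R_0^2}{M}+\frac{2N}{\pi R_0^2}\le CNM^{-1/4}.$$

Let $\Omega$ be a star of area at most $\alpha$, and let $a$ be $A(v,u)$ restricted to $\Omega\cap\{|z|>R_0\}$. Then

$$\|a\|^2=\langle T_au,v\rangle\le\|T_au\|=\|T_aT_{Au}\|_{\rm HS}.$$

Split $Au=b+b'$ into its parts inside and outside the disc $|z|\le\rho$. Lemma 1 gives $\|b'\|^2\le4N/(\pi\rho^2)$, and $\|T_aT_{b'}\|_{\rm HS}\le\|a\|\|b'\|$. The operator $T_a$ is the adjoint of the operator associated with $\overline{a(-z)}$. Lemma 7, applied to the star $-\Omega$, therefore gives $\|T_aT_b\|_{\rm HS}\le(4\alpha\rho/R_0)^{1/2}\|a\|$. Hence $\|a\|^2\le C(\alpha+N)M^{-1/4}$. $\square$

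*Proof of Lemma 3:* Take unit vectors $u\in\operatorname{ran}\Pi_{U,N}$, $\ w\perp\operatorname{ran}\Pi_{U,M}$, and $v,v'\in\operatorname{ran}\Pi_{V,N}$. Split the plane at the ellipse of area $\beta=M^{1/8}$ that Lemma 1 assigns to $A(v',v)$. By (2) and Lemma 2,

$$|\langle w,v'\rangle||\langle u,v\rangle|=|\langle A(w,u),A(v',v)\rangle|\le C(\beta+N)^{1/2}M^{-1/8}+2\sqrt{N/\beta}\le CN^{1/2}M^{-1/16}.$$

Take the supremum over the four vectors. $\square$

## APPENDIX II
## PROOF OF THEOREM 3

Let $c_0\le1/4$ be a small absolute constant and $C_0$ a large one. Put

$$\varepsilon=c_0\eta^2,\qquad\delta=\varepsilon^3,\qquad N_0=\lceil C_0\alpha/\varepsilon\rceil^{26},\qquad N_{i+1}=N_i^{26}.$$

Take $c=c_0^6$, so that the deficit in (6) is $\delta^2$. Take $p$ large enough that $\beta\ge N_5$. Abbreviate $\Pi_{U,N_i}$ to $\Pi^i_U$. For large $C_0$, Lemma 2, Lemma 3, and Theorem 1 give, respectively,

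$$\|A(v,u)\|_{(\alpha)}\le\big(\|\Pi_U^{i+1}v\|+\delta\|v\|\big)\|u\|\quad\text{for }u\in\operatorname{ran}\Pi^i_U, \tag{13}$$

$$\|\Pi_U^i\Pi_V^i\|>\delta\ \Longrightarrow\ \|(I-\Pi_U^{i+1})\Pi_V^i\|\le\delta, \tag{14}$$

$$\|A(f,g)\|_{(\alpha)}^2\le18E_{N_0}(g)+\varepsilon^2\|g\|^2. \tag{15}$$

The plateau enters only through the following estimate:

$$|\langle1_{\Omega^c}Af,A(v,u)\rangle|\le2\delta\|u\|\|v\|\quad\text{for }u,v\in\operatorname{ran}\Pi^4_U. \tag{16}$$

To prove it, take the ellipse $\mathcal E$ of area $4N_4/\delta^2$ from Lemma 1. Outside $\mathcal E$, the norm of $A(v,u)$ is at most $\delta\|u\|\|v\|$. The set $\Omega\cup\mathcal E$ is a star of area at most $\beta$, so (6) gives $\|1_{\mathcal E\setminus\Omega}Af\|\le\delta$. Cauchy–Schwarz on the two regions yields (16).

Call $U\in\mathcal G$ *heavy* if $\|\Pi_U^0f\|\ge\varepsilon$.

*Claim 1:* If $U$ is heavy, then $\|(\Pi_U^4-\Pi_U^1)f\|\le3\varepsilon^2$.

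*Proof:* Put $u=\Pi^0_Uf$ and $v=(\Pi_U^4-\Pi_U^1)f$. By (2), $\langle Af,A(v,u)\rangle=\|u\|^2\|v\|^2$. The part of this inner product over $\Omega$ is at most $\delta\|u\|\|v\|$ by (13), and (16) bounds the rest. Hence $\|v\|\le3\delta/\|u\|\le3\varepsilon^2$. $\square$

We now choose the components. Consider a family of heavy operators $U_1,\dots,U_k$ with $\|\Pi^1_{U_i}\Pi^1_{U_j}\|\le\delta$ for $i\ne j$. Put $f_j=\Pi^1_{U_j}f$ and $u_j=f_j/\|f_j\|$. The Gram matrix of the $u_j$ has norm at most $1+k\delta$, so

$$k\varepsilon^2\le\sum_j\|f_j\|^2=\sum_j|\langle f,u_j\rangle|^2\le1+k\delta.$$

Therefore $k\le2\varepsilon^{-2}$, $\ k\delta\le2\varepsilon$, $\ \sum_j\|f_j\|^2\le2$, and $\|\sum_jf_j\|\le2$. Fix a maximal such family, which may be empty, and put $r=f-\sum_jf_j$. Then $\|r\|\le3$.

*Claim 2:* For each $j$, $\|\Pi^3_{U_j}r\|\le3\varepsilon$.

*Proof:* Suppose that $\|\Pi^3_{U_j}\Pi^3_{U_i}\|>\delta$ for some $i\ne j$. By (14), $\|(I-\Pi^4_{U_j})u_i\|\le\delta$. Claim 1 then gives $|\langle f-f_j,u_i\rangle|\le3\varepsilon^2+\delta$. On the other hand, $|\langle f-f_j,u_i\rangle|\ge\|f_i\|-\delta\ge\varepsilon-\delta$. These bounds are incompatible for $\varepsilon\le1/4$.

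It follows that $\|\Pi^3_{U_j}f_i\|\le\delta$ for all $i\ne j$. With Claim 1, this gives $\|\Pi^3_{U_j}r\|\le3\varepsilon^2+k\delta\le3\varepsilon$. $\square$

Call $V\in\mathcal G$ *near* if $\|\Pi^2_{U_j}\Pi^2_V\|>\delta$ for some $j$, and *far* otherwise.

*Claim 3:* If $V$ is near, then $\|\Pi_V^2r\|\le4\varepsilon$. Moreover, $E_{N_0}(r)\le16\varepsilon^2$.

*Proof:* For near $V$, (14) and Claim 2 give $\|\Pi^2_Vr\|\le\|\Pi^3_{U_j}r\|+\delta\|r\|\le4\varepsilon$. A far $V$ cannot be heavy, because the family is maximal. For such a $V$, $\|\Pi^0_Vr\|\le\varepsilon+k\delta\le3\varepsilon$. $\square$

*Claim 4:* With $A_0=\sum_jAf_j$, we have $\|1_\Omega Af-A_0\|^2\le C\varepsilon$.

*Proof:* Apply (13) and Claim 1 to the sum in (5), and apply (15) and Claim 3 to its last term. This gives

$$\|Af-A_0\|_{(\alpha)}\le(3\varepsilon^2+\delta)\sqrt{2k}+C\varepsilon\le C\varepsilon.$$

Now expand

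$$\|1_\Omega Af-A_0\|^2=\langle1_\Omega Af,Af-A_0\rangle+\langle A_0,1_{\Omega^c}Af\rangle+\big(\|A_0\|^2-\langle A_0,Af\rangle\big).$$

The first term has modulus at most $C\varepsilon$ by the preceding bound. The second has modulus at most $4\delta$ by (16). By (2) and the identity $\langle f,f_j\rangle=\|f_j\|^2$, the third equals $\sum_{i\ne j}|\langle f_i,f_j\rangle|^2$, which is at most $4\delta^2$. $\square$

It remains to show that the remainder is diffuse at a scale larger than that of the components.

*Claim 5:* $E_{N_2}(r)\le C\sqrt\varepsilon$.

*Proof:* Claim 3 covers near $V$. Let $V$ be far, and let $u\in\operatorname{ran}\Pi^2_V$ be a unit vector. Then $\langle A_0,Au\rangle=\sum_j|\langle f_j,u\rangle|^2\le2\delta^2$. By Claim 4 and (16),

$$|\langle f,u\rangle|^2=\langle Af,Au\rangle\le2\delta^2+C\sqrt\varepsilon+2\delta.$$

Thus $\|\Pi^2_Vf\|^2\le C\sqrt\varepsilon$. Since $\|\Pi^2_V(f-r)\|\le k\delta\le2\varepsilon$, the claim follows. $\square$

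Take $N=N_1$, so that $N^{26}=N_2\le\beta$ and $N\ge(k+\alpha)/\eta^2$. Condition 1 of Definition 2 has already been checked. By Claim 1, the sum in condition 2 is at most $9k\varepsilon^4\le18\varepsilon^2$. The constants in Claims 4 and 5 do not depend on $c_0$. For small enough $c_0$, that sum, $E_{N_2}(r)$, and $\|1_\Omega Af-A_0\|^2$ are therefore all at most $\eta$. Finally, $k\le2\varepsilon^{-2}\le C\eta^{-4}$, and applying $\mathcal F$ gives the stated bound on $P_\Omega f$. $\square$
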